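\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\cD}{\mathcal D}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cL}{\mathcal L}
\newcommand{\cT}{\mathcal T}
\newcommand{\cV}{\mathcal V}
\newcommand{\tO}{\widetilde O}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Reg}{\mathrm{Regret}}
\newcommand{\Vio}{\mathrm{Violation}}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\tr}{tr}

\title{Representation Learning for Low-Rank CMDPs:\\ A Correction and a Short Proof}
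\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit model-free learning in low-rank Constrained Markov Decision Processes (CMDPs) with unknown features. Liu, Xiong, Tang, Si and Li state that their algorithm \texttt{MFRLC} has regret and constraint violation $\tO(K^{3/4})$ over $K$ deployment rounds. A one-state example shows that the algorithm as printed can have linear regret, so it must be changed before any proof is possible. We correct it and prove the stated bound in full, with the same assumptions, the same number of trajectories, and the same dependence on every parameter. The proof gives the better rate $\tO(\sqrt K)$. It is self-contained and uses one concentration inequality and no estimated transition model. Its main step raises the value estimates at the states where the learned features predict badly, which restores the usual backward induction for optimism.
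\end{abstract}

\section{Introduction}

In a CMDP, an agent maximizes its expected reward while keeping its expected utility above a threshold. When the dynamics are linear in known features, Least-Squares Value Iteration with Upper Confidence Bounds (LSVI-UCB) \cite{jin}, combined with a softmax policy and a dual update, has $\tO(\sqrt K)$ regret and violation \cite{ghosh}. For unknown features, Liu et al.\ \cite{liu} add a minimax representation learner and call the result \texttt{MFRLC}. Their main theorem bounds its regret and violation by $\tO(H^3d^2K^{3/4}|\mathcal A|^{3/2}/\gamma)$.

The difficulty is that learned features are accurate only on average over the data, while the usual proof of optimism needs accuracy at every state. Like \cite{uehara,zhang}, the analysis of \cite{liu} passes through an estimated kernel $\hat P$ and transfers values between $\hat P$ and the true kernel. Outside block MDPs, however, a least-squares $\hat P$ need not be a probability kernel. The algorithm also has a more basic defect: its step-$h$ features are chosen without looking at the step-$h$ reward. As a result, \emph{the theorem is false for the printed algorithm} (Proposition~\ref{prop:counter}).

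\begin{table}[t]
\centering\small
\caption{Closest results. A model class contains candidates for the whole transition kernel. Rates show only the dependence on $K$, and PAC denotes a sample-complexity guarantee.}
\label{tab:compare}
\begin{tabular}{llccl}
\toprule
Paper & Structure & Learner is given & Constraint & Guarantee\\
\midrule
Ghosh et al.\ \cite{ghosh} & Linear & True features & Yes & $\tO(\sqrt K)$\\
Li et al.\ \cite{li}, Zhou et al.\ \cite{zhou} & Low-rank & Model class & Yes & $\tO(\sqrt K)$\\
Zhang et al.\ \cite{zhang} & Block & Feature class & No & PAC\\
Mhammedi et al.\ \cite{vox} & Low-rank & Feature class & No & PAC\\
Liu et al.\ \cite{liu} & Low-rank & Feature class & Yes & $\tO(K^{3/4})$ claimed\\
\midrule
This work & Low-rank & Feature class & Yes & $\tO(\sqrt K)$\\
\bottomrule
\end{tabular}
\end{table}

In this work, we prove the bound of \cite{liu} for a corrected \texttt{MFRLC} (Theorem~\ref{thm:main}). Section~\ref{sec:alg} lists the changes, and Table~\ref{tab:compare} compares the result with earlier ones. The proof attaches to each state a weight $u(s)\in[0,1]$ that measures the prediction error there. It then moves the value estimate a fraction $u(s)$ of the way to its upper limit. These \emph{lifted values} are optimistic at every state, up to the softmax error, and their Bellman residuals are small on the data. This removes the need for $\hat P$ and for the simulation and one-step inequalities that accompany it. We also need no self-normalized or matrix concentration, no strong duality, and no imported guarantee for the representation learner. The rate $\tO(\sqrt K)$ answers a question left open in \cite{liu}.

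\section{Problem Formulation}

\subsection{CMDP Preliminaries}

An episodic CMDP has a state space $\mathcal S$, a finite action set $\mathcal A$ of size $A$, a horizon $H$, kernels $P_h$, and deterministic rewards and utilities $r_h,g_h:\mathcal S\times\mathcal A\to[0,1]$. Episodes start at $s_1$. (For a random start, read every evaluation at $s_1$ as an average.) The letter $j$ ranges over $\{r,g\}$, and
\[
(P_hv)(s,a)=\E_{s'\sim P_h(\cdot\mid s,a)}v(s'),\qquad \cT_{j,h}v=j_h+P_hv .
\]
A Markov policy $\pi$ has values $V^\pi_{j,H+1}=0$ and $V^\pi_{j,h}(s)=\E_{a\sim\pi_h(\cdot\mid s)}(\cT_{j,h}V^\pi_{j,h+1})(s,a)$. Write $V_j^\pi=V^\pi_{j,1}(s_1)$. Given $b\in[0,H]$, let $\pi^\star$ maximize $V_r^\pi$ subject to $V_g^\pi\ge b$. For deployed policies $\pi^1,\dots,\pi^K$,
\[
\Reg(K)=\sum_{k=1}^K\big(V_r^{\pi^\star}-V_r^{\pi^k}\big),\qquad
\Vio(K)=\Big(\sum_{k=1}^K\big(b-V_g^{\pi^k}\big)\Big)_+ .
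\]
As in \cite{liu}, each round may also use $2H$ auxiliary trajectories, which are not charged to either sum.

\subsection{Low-Rank MDP and Representation Learning}

\begin{definition}[Low-rank CMDP \cite{flambe,liu}]\label{def:lowrank}
For each $h$ there are maps $\phi_h^\star,\mu_h^\star$ into $\R^d$ and vectors $\theta^\star_{j,h}$ such that
\[
P_h(s'\mid s,a)=\ip{\phi_h^\star(s,a)}{\mu_h^\star(s')},\qquad j_h(s,a)=\ip{\phi_h^\star(s,a)}{\theta^\star_{j,h}}.
\]
Moreover $\|\theta^\star_{j,h}\|\le\sqrt d$, and $\|\int v\,\mu_h^\star\|\le\sqrt d$ for every $v:\mathcal S\to[0,1]$.
\end{definition}

\begin{assumption}[Realizable feature class]\label{ass:real}
The learner knows a finite class $\Phi=\Phi_1\times\dots\times\Phi_H$ that contains $\phi^\star$. Every $\phi\in\Phi_h$ maps $\mathcal S\times\mathcal A$ into the unit ball $\mathbb B$ of $\R^d$.
\end{assumption}

\begin{remark}
The customary bound on $\theta^\star_{j,h}$ is used but not stated in \cite{liu}. It costs no generality. By John's theorem \cite{john}, every symmetric convex body of dimension $m$ has a linear image that lies between the Euclidean balls of radii $m^{-1/2}$ and $1$. Apply this beforehand to the closed convex hull of $\pm\phi(\mathcal S\times\mathcal A)$, within its span, for each candidate $\phi$. Any linear function of the new features that is bounded by $1$ then has a coefficient vector of norm at most $\sqrt d$.
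\end{remark}

\section{Representation Learning for Low-Rank CMDPs}\label{sec:alg}

\begin{proposition}[A correction is necessary]\label{prop:counter}
For every $K$ there is a low-rank CMDP with one state, $H=d=|\Phi|=2$, $A=4$ and Slater gap $\gamma=1$ on which \texttt{MFRLC}, as printed in \cite{liu}, has $\Reg(K)\ge K/4$ with probability at least $1/2$. This holds for every choice of its numerical parameters.
\end{proposition}

\begin{proof}
Let $\mathcal A=\{1,2\}^2$ and $\phi^{(i)}(a)=e_{a_i}$ for $i=1,2$. Let $\Phi_1=\{\phi^{(1)},\phi^{(2)}\}$, and let $\Phi_2$ contain only the constant map $e_1$. Take $\mu^\star_h=(1,1)$, $g_h=1$, $b=1$ and $r_2=0$. In instance $i$, set $\phi_1^\star=\phi^{(i)}$ and $r_1(a)=\mathbf 1\{a_i=1\}$.

At step $1$, the printed \textsc{RepLearn} receives triples $(s,a,s')$ with uniform actions, and constant discriminators determined by $\Phi_2,r_2,g_2$. The law of its outputs $(\hat\phi_1^k)_{k\le K}$ is therefore the same in both instances. So for some $i$, with probability at least $1/2$, it outputs $\phi^{(3-i)}$ in at least $K/2$ rounds. In such a round both $Q$-estimates depend on $a$ only through $a_{3-i}$. The softmax policy then makes $a_i$ uniform and loses $1/2$ in instance $i$. No round has negative regret.
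\end{proof}

For $p=1/4$ and large $K$, this contradicts the main theorem of \cite{liu}. We keep the iterative minimax learner, the two ridge regressions, the elliptical bonus, the softmax policy and the dual update of \texttt{MFRLC}, and we make three changes.
\begin{enumerate}
\item The discriminators are replaced by the class $\cF_h$ below. It contains the actual regression targets, including the immediate reward and utility.
\item The second buffer uses uniform actions at both steps $h-1$ and $h$, and \textsc{RepLearn} pools the two buffers, as in \cite{zhang}. The analysis of \cite{liu} already uses this distribution, although its pseudocode does not sample from it.
\item The $Q$-estimates are clipped to $[0,c_h]$, where $c_h=3H-h$, instead of being capped at $H$. The regularizer, iteration cap, stopping threshold and bonus scale are retuned.
\end{enumerate}

\subsection{Algorithm Overview}

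Fix a failure probability $p$, and put $\iota=\log(dK|\Phi|/p)$ and $\tau=\log(2+K/\iota)$. From \cite{liu} we keep
\[
\xi=\frac{2H}{\gamma},\qquad \eta=\frac{\xi}{H\sqrt K},\qquad \alpha=\frac{K\log A}{2(1+\xi+H)},
\]
where $\gamma$ is the Slater gap of Assumption~\ref{ass:slater}. For a large absolute constant $C_1$, set
\begin{gather*}
\lambda=C_1d^2\iota,\qquad \epsilon=10dH^2\lambda,\qquad M=d\lceil2\log_2(4+2K/\lambda)\rceil,\\
\ell=13M\epsilon,\qquad \zeta=3\ell,\qquad \beta=8\sqrt{A\zeta}.
\end{gather*}

\paragraph{Discriminator Class.}
At step $h$, a map $\phi\in\Phi_h$, vectors $w_r,w_g$, a $d\times d$ matrix $\Gamma$ and a number $Y\in[0,\xi]$ determine
\begin{equation}\label{eq:value}
\begin{gathered}
Q_j=\clip_{[0,c_h]}\big(\ip{\phi}{w_j}+\|\Gamma\phi\|\big),\qquad
\pi(a\mid s)\propto e^{\alpha(Q_r+YQ_g)(s,a)},\\
V_j(s)=\E_{a\sim\pi(\cdot\mid s)}Q_j(s,a).
\end{gathered}
\end{equation}
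A second map $\phi'\in\Phi_h$ and vectors $x_r,x_g,x_r',x_g'$ then determine the \emph{lifted values}
\begin{equation}\label{eq:lift}
\bar V_j=(1-u)V_j+u\,c_h,\qquad
u(s)=\min\Big\{1,\ \frac1H\max_{a,j}\big|\ip{\phi(s,a)}{x_j}-\ip{\phi'(s,a)}{x_j'}\big|\Big\}.
\end{equation}
Let $\cV_h$ be the set of all such $\bar V_j$ whose vector and matrix parameters have entries in $[-K,K]$. Taking $u=0$ shows that it contains the functions $V_j$ as well. Put $\cV_{H+1}=\{0\}$ and
\[
\cF_h=\{0\}\cup\big\{(s,a,s')\mapsto j_h(s,a)+v(s'):\ j\in\{r,g\},\ v\in\cV_{h+1}\big\}.
\]
Each $f\in\cF_h$ takes values in $[0,c_h]$. By Definition~\ref{def:lowrank}, its conditional mean given $(s,a)$ is
\begin{equation}\label{eq:linear}
f^\star=\ip{\phi_h^\star}{\theta_f},\qquad\text{where }\|\theta_f\|\le3H\sqrt d\text{ and hence }\lambda\|\theta_f\|^2\le\epsilon .
\end{equation}

\paragraph{Representation Learning.}
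For a buffer $\cD$, define the unnormalized ridge loss
\[
\cL_\cD(\phi,w,f)=\sum_{(s,a,s')\in\cD}\big(\ip{\phi(s,a)}{w}-f(s,a,s')\big)^2+\lambda\|w\|^2 .
\]
At step $h$, write $\cL(\phi,f)=\min_w\cL_{\cD_h\cup\cD_h'}(\phi,w,f)$. \textsc{RepLearn} starts from any $\phi^0\in\Phi_h$. For $m=0,\dots,M-1$, it finds a maximizer $f^m\in\cF_h$ of the \emph{gap}
\[
\cL(\phi^m,f)-\min_{\phi\in\Phi_h}\cL(\phi,f).
\]
If this gap is at most $\ell$, it returns $\phi^m$. Otherwise it takes $\phi^{m+1}\in\arg\min_{\phi\in\Phi_h}\sum_{i\le m}\cL(\phi,f^i)$. If all $M$ tests fail, it returns $\phi^M$.

\paragraph{Policy and Dual Updates.}
These are given in Algorithm~\ref{alg:main}. Its bonus is the usual $\hat b_h=\|\Gamma_h\hat\phi_h\|=\beta\|\hat\phi_h\|_{\Sigma_h^{-1}}$. We add the round index $k$ as a superscript when needed, and write $V_j^k=V^k_{j,1}(s_1)$.

\begin{algorithm}[ht]
\caption{Corrected \texttt{MFRLC}}\label{alg:main}
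\begin{algorithmic}[1]
\State Start with $Y_1=0$, any policy $\pi^0$, and empty buffers $\cD_h,\cD_h'$.
\For{$k=1,\dots,K$}
 \For{$h=1,\dots,H$}
  \State Run $\pi^{k-1}$ with a uniform action at step $h$. Add the step-$h$ sample to $\cD_h$.
  \State Run $\pi^{k-1}$ with uniform actions at steps $h-1$ (if $h>1$) and $h$. Add the step-$h$ sample to $\cD'_h$.
  \State Compute $\hat\phi_h$ by \textsc{RepLearn}. \Comment{Samples record $s,a,s',r_h(s,a),g_h(s,a)$}
 \EndFor
 \For{$h=H,\dots,1$, with $V_{j,H+1}=0$}
  \State $\Sigma_h\gets\lambda I+\sum_{\cD_h}\hat\phi_h\hat\phi_h^\top$ and $\Gamma_h\gets\beta\Sigma_h^{-1/2}$.
  \State $w_{j,h}\gets\arg\min_w\cL_{\cD_h}(\hat\phi_h,w,j_h+V_{j,h+1})$ for $j\in\{r,g\}$.
  \State Define $Q_{j,h},\pi_h^k,V_{j,h}$ by \eqref{eq:value} from $(\hat\phi_h,w_{r,h},w_{g,h},\Gamma_h,Y_k)$.
 \EndFor
 \State Deploy $\pi^k$, and set $Y_{k+1}\gets\clip_{[0,\xi]}\big(Y_k+\eta(b-V_g^k)\big)$.
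\EndFor
\end{algorithmic}
\end{algorithm}

\section{Main Results}

\begin{assumption}[Slater's condition]\label{ass:slater}
Some policy $\bar\pi$ satisfies $V_g^{\bar\pi}\ge b+\gamma$, where $\gamma>0$.
\end{assumption}

In particular $\gamma\le H$ and $\xi\ge2$.

\begin{theorem}\label{thm:main}
There is an absolute constant $C$ such that the following holds for all $K\ge1$ and $p\in(0,1)$. Under Assumptions~\ref{ass:real} and~\ref{ass:slater}, Algorithm~\ref{alg:main} uses $K(2H+1)$ trajectories, and with probability at least $1-p$,
\begin{equation}\label{eq:claimed}
\Reg(K),\ \Vio(K)\ \le\ \frac C\gamma H^3d^2K^{3/4}A^{3/2}\log^{1/4}\Big(\frac{dK|\Phi|}{p}\Big).
\end{equation}
On the same event,
\begin{equation}\label{eq:sqrt}
\Reg(K)\le\frac C\gamma H^3d^3A\,\tau\sqrt{K\iota},\qquad
\Vio(K)\le CH^2d^3A\,\tau\sqrt{K\iota}.
\end{equation}
\end{theorem}

Inequality \eqref{eq:claimed} is exactly the bound stated in \cite{liu}.

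\subsection{Proof Sketch}

We state the lemmas here and give complete proofs in Appendices~\ref{app:rep}--\ref{app:aux}.

If $A=1$, or if $d=1$ (which forces $\phi_h^\star$ to be constant), all policies have the same values and there is nothing to prove. So let $A,d\ge2$. Regret and violation never exceed $HK$, so in proving \eqref{eq:sqrt} we may assume $K\ge C_2H^2d^2A\iota$. Choosing the absolute constant $C_2$ large in terms of $C_1$, we then have
\begin{equation}\label{eq:size}
A,\quad d,\quad \lambda,\quad 18H^2,\quad 3H\sqrt d,\quad \beta/\sqrt\lambda\ \le\ K .
\end{equation}

In round $k$, let $\rho_h$ be the \emph{sum}, over the $k$ samples in $\cD_h$, of the law of $(s,a)$ given all earlier trajectories. Define $\rho_h'$ from $\cD_h'$ in the same way, and write $\|F\|_\nu^2=\int F^2\,d\nu$. Both measures have uniform actions, and $P_h$ carries $\rho_h$ to the state marginal of $\rho_{h+1}'$. Hence, for $\nu\in\{\rho_h,\rho_h+\rho_h'\}$,
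\begin{equation}\label{eq:measure}
\big\|\max_a|F(\cdot,a)|\big\|_\nu^2\le A\|F\|_\nu^2,\qquad\text{and}\qquad
\|P_hv\|_{\rho_h}\le\|v\|_{\rho_{h+1}'}\quad(h<H).
\end{equation}
Define the population loss and the noise level by
\[
R_\nu(\phi,w,f)=\|\ip{\phi}{w}-f^\star\|_\nu^2+\lambda\|w\|^2,\qquad N_\cD(f)=\sum_\cD(f-f^\star)^2 .
\]
At $w=0$, both $\cL_\cD$ and $R_\nu$ are at most $18H^2K$, so their minimizers in $w$ have norm at most $K$. Also $\|\Gamma_h\|\le\beta/\sqrt\lambda\le K$. Thus every parameter used below has entries in $[-K,K]$. In particular, $V_{j,h}\in\cV_h$.

\begin{lemma}[Concentration]\label{lem:conc}
There is an event $\cE$ of probability at least $1-p$ on which
\begin{equation}\label{eq:conc}
\tfrac12R_\nu(\phi,w,f)-\epsilon\ \le\ \cL_\cD(\phi,w,f)-N_\cD(f)\ \le\ \tfrac32R_\nu(\phi,w,f)+\epsilon
\end{equation}
for all $k$, $h$, $\phi\in\Phi_h$, $w\in[-K,K]^d$ and $f\in\cF_h$, and for both choices $(\cD,\nu)=(\cD_h,\rho_h)$ and $(\cD,\nu)=(\cD_h\cup\cD_h',\rho_h+\rho_h')$.
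\end{lemma}

The rest of the argument is deterministic and takes place on $\cE$.

\begin{lemma}[Representation learning]\label{lem:rep}
For all $k$, $h$ and $f\in\cF_h$, we have $\min_wR_{\rho_h+\rho_h'}(\hat\phi_h,w,f)\le\zeta$.
\end{lemma}

\paragraph{Step 1: Decomposition of regret and violation.}
We use the standard primal--dual decomposition \cite{efroni,ghosh,liu}.

\begin{lemma}[Decomposition]\label{lem:decomp}
For every $Y\in[0,\xi]$,
\begin{align*}
\Reg(K)+Y\sum_k\big(b-V_g^{\pi^k}\big)\le5\xi H\sqrt K
&+\underbrace{\sum_k\big[V_r^{\pi^\star}-V_r^k+Y_k(V_g^{\pi^\star}-V_g^k)\big]}_{\text{pseudo regret}}\\
&+\underbrace{\sum_k\big[V_r^k-V_r^{\pi^k}+Y(V_g^k-V_g^{\pi^k})\big]}_{\text{estimation error}} .
\end{align*}
\end{lemma}

\paragraph{Step 2: Bounding the pseudo regret.}
The next lemma is the main step. It says that the bonus at step $h$ pays for the lift at step $h+1$. The lift at step $h$ therefore has to cover only the error of a single regression, and errors do not compound over the horizon.

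\begin{lemma}[Lifting]\label{lem:lift}
In each round there are functions $u_h:\mathcal S\to[0,1]$ with the following properties. Put $\bar V_{j,h}=(1-u_h)V_{j,h}+u_hc_h$ and $\bar V_{j,H+1}=0$. Then:
\begin{enumerate}
\item[(i)] $\|Hu_h\|^2_{\rho_h+\rho_h'}\le2A\zeta$;
\item[(ii)] if $u_h(s)<1$, then for all $a$ and $j$,
\[
-Hu_h(s)\ \le\ (Q_{j,h}-\cT_{j,h}\bar V_{j,h+1})(s,a)\ \le\ Hu_h(s)+2\hat b_h(s,a).
\]
\end{enumerate}
\end{lemma}

Both terms of the decomposition are controlled by the total width $\Psi$, where
\[
\psi_h^k(s)=\min\big\{3H,\ 4Hu_h^k(s)+2\max_a\hat b_h^k(s,a)\big\},\qquad
\Psi=\sum_{k,h}\E_{\pi^k}\psi_h^k(s_h).
\]
Here $\E_\pi$ averages over a fresh trajectory of $\pi$. The lower bound in (ii) gives optimism.

\begin{lemma}[Pseudo regret]\label{lem:pseudo}
The pseudo regret is at most $(1+\xi)\Psi+2H(1+\xi+H)$.
\end{lemma}

\paragraph{Step 3: Bounding the estimation error.}
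The upper bound in (ii) telescopes along $\pi^k$. The widths are small under all earlier policies, so an elliptical potential bounds their sum.

\begin{lemma}[Estimation error]\label{lem:est}
For $j\in\{r,g\}$, we have $\sum_k(V_j^k-V_j^{\pi^k})\le\Psi=O(H^2d^3A\,\tau\sqrt{K\iota})$.
\end{lemma}

\paragraph{Step 4: Combining the two bounds.}
Lemmas~\ref{lem:decomp}, \ref{lem:pseudo} and~\ref{lem:est} give, for all $Y\in[0,\xi]$,
\begin{equation}\label{eq:master}
\Reg(K)+Y\sum_k\big(b-V_g^{\pi^k}\big)\le\xi B,\qquad B=O\big(H^2d^3A\,\tau\sqrt{K\iota}\big).
\end{equation}
Appendix~\ref{app:final} deduces Theorem~\ref{thm:main} by taking $Y=0$ and $Y=\xi$.

\section{Limitations}

Theorem~\ref{thm:main} concerns the corrected algorithm. Proposition~\ref{prop:counter} shows that some correction is needed, but we do not show that each of our changes is needed. As in \cite{liu}, the searches over features and discriminators are oracle calls, auxiliary trajectories are not charged, and violations may cancel across rounds. Our discriminators have $O(d^2)$ real parameters, compared with $O(d)$ in \cite{liu}. We have not optimized the power of $d$ in \eqref{eq:sqrt}.

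\section{Conclusion}

Once corrected, \texttt{MFRLC} satisfies the guarantee stated in \cite{liu}, and its regret and violation grow only as $\tO(\sqrt K)$. Lifting the value estimates lets the whole analysis take place in the true MDP, by backward induction and telescoping.

\appendix

\section{Related Work}

\paragraph{Representation Learning in Low-Rank MDPs.}
The iterative minimax learner and the potential argument for its termination are due to Modi et al.\ \cite{modi}. Mhammedi et al.\ \cite{vox} obtained fast rates for it in general low-rank MDPs and used it for exploration with barycentric spanners. Lemma~\ref{lem:rep} is a ridge version of those arguments. Two-step uniform sampling, and the use of a bonus to pay for errors at the next step, come from \cite{uehara,zhang}. The closest unconstrained algorithm is BRIEE \cite{zhang}, which is analyzed for block MDPs through an estimated kernel. Prediction errors already serve as discriminators in \cite{zhang,vox,song}. Our potential argument on mean features is the one used for Bellman rank and bilinear classes \cite{jiang,du}, where optimism comes from a search over a version space. What we add is the lifting argument of Lemmas~\ref{lem:lift} and~\ref{lem:pseudo}. It resembles the treatment of unknown states in R-max \cite{rmax}, and the contraction that Cassel and Rosenberg \cite{cassel} use with known features.

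\paragraph{Constrained MDPs.}
The dual analysis follows \cite{efroni,ghosh}, and the softmax form of LSVI-UCB is due to Ghosh et al.\ \cite{ghosh}. Li et al.\ \cite{li} and Zhou et al.\ \cite{zhou} prove $\tO(\sqrt K)$ bounds for low-rank CMDPs, the latter in the discounted setting. Both need a class that also contains $\mu^\star$, so their results do not apply under Assumption~\ref{ass:real} alone. The model-free formulation and the design of \texttt{MFRLC} are due to Liu et al.\ \cite{liu}. Theirs is the only other analysis of it that we know.

\section{Representation Learning Algorithm}\label{app:rep}

\begin{proof}[Proof of Lemma~\ref{lem:conc}]
This is the usual Bernstein argument for the square loss. Fix $k,h,\phi,w,f$ and one of the two buffer choices. Put $\Delta=\ip\phi w-f^\star$ and $G=\|w\|+6H$. On the $i$th sample, in order of collection, let
\[
X_i=(\ip\phi w-f)^2-(f^\star-f)^2=\Delta\cdot(\ip\phi w+f^\star-2f).
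\]
Both factors are at most $G$ in absolute value. With $\E_i$ denoting expectation given all earlier trajectories,
\[
|X_i|\le G^2,\qquad \E_iX_i=\E_i\Delta^2,\qquad \E_iX_i^2\le G^2\,\E_i\Delta^2 .
\]
Since $e^x\le1+x+x^2$ for $|x|\le1$, for either sign we get
\[
\E_i\exp\Big(\frac{\pm(X_i-\E_i\Delta^2)-\frac12\E_i\Delta^2}{2G^2}\Big)\le1 .
\]
Apply Markov's inequality to the product over $i$, and note that $\sum_i\E_i\Delta^2=\|\Delta\|_\nu^2$. Except with probability $2e^{-\lambda/8}$,
\begin{equation}\label{eq:point}
|\cL_\cD-N_\cD-R_\nu|=\Big|\sum_iX_i-\|\Delta\|_\nu^2\Big|\le\tfrac12\|\Delta\|^2_\nu+\tfrac14\lambda G^2\le\tfrac12R_\nu+18H^2\lambda .
\end{equation}

It remains to make this uniform. A triple $(\phi,w,f)$ is specified by three feature maps, $O(1)$ further discrete choices, and at most $d^2+7d+1$ real parameters in $[-K,K]$, where we use $Y/\xi$ in place of $Y$. Norms, maxima, minima and clipping are $1$-Lipschitz. The softmax is $2$-Lipschitz from $\ell_\infty$ to $\ell_1$, and $\alpha(1+\xi)\le K^2$. By \eqref{eq:size}, the functions in \eqref{eq:value} and \eqref{eq:lift} are therefore $K^{O(1)}$-Lipschitz in the real parameters, uniformly over $(s,a)$. So are $\cL_\cD$, $N_\cD$ and $R_\nu$.

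Hence there is a fixed grid of $K^{O(d^2)}$ points such that rounding to the grid changes each of these three quantities by at most $1/2$. The probability that \eqref{eq:point} fails for some grid point, discrete choice, $k$, $h$ or buffer is at most $|\Phi|^3K^{O(d^2)}e^{-\lambda/8}$. The implied constant does not depend on $C_1$, so this is at most $p$ when $C_1$ is large. Finally, $18H^2\lambda+2\le\epsilon$ because $d\ge2$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:rep}]
Write $R(\phi,f)=\min_wR_{\rho_h+\rho_h'}(\phi,w,f)$. By \eqref{eq:linear}, $R(\phi_h^\star,f)\le\epsilon$. Minimizing each term of \eqref{eq:conc} over $w$ and comparing two feature maps gives
\begin{align}
R(\phi,f)&\le2\big[\cL(\phi,f)-\cL(\phi_h^\star,f)\big]+7\epsilon,\label{eq:a}\\
\cL(\phi,f)-\min_{\phi'}\cL(\phi',f)&\le\tfrac32R(\phi,f)+2\epsilon.\label{eq:b}
\end{align}
If $\phi^m$ passes the stopping test, then \eqref{eq:a} gives $R(\phi^m,f)\le2\ell+7\epsilon\le\zeta$ for all $f$, as required.

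Suppose that all $M$ tests fail. Minimizing a quadratic over $w$ shows that $R(\phi^m,f)=\theta_f^\top S_m\theta_f$ for a matrix $S_m$ that does not depend on $f$. The choice $w=0$ gives $0\preceq S_m\preceq\int\phi_h^\star\phi_h^{\star\top}d(\rho_h+\rho_h')$, so $\tr S_m\le2K$. Put
\[
\theta_i=\theta_{f^i},\qquad \Lambda_m=\frac{\epsilon}{2K}I+\sum_{i<m}\theta_i\theta_i^\top .
\]
Since $\phi^m$ minimizes $\sum_{i<m}\cL(\cdot,f^i)$, summing \eqref{eq:a} gives $\sum_{i<m}R(\phi^m,f^i)\le7m\epsilon$. Thus $\tr(S_m\Lambda_m)\le7M\epsilon$ for $m<M$. Now use \eqref{eq:b} and $\theta_m\theta_m^\top\preceq\|\theta_m\|^2_{\Lambda_m^{-1}}\Lambda_m$:
\[
13M\epsilon=\ell<\tfrac32\theta_m^\top S_m\theta_m+2\epsilon\le\tfrac{21}2M\epsilon\,\|\theta_m\|^2_{\Lambda_m^{-1}}+2\epsilon .
\]
So $\|\theta_m\|_{\Lambda_m^{-1}}>1$ for every $m<M$. With $n=M/d$, Lemma~\ref{lem:pot} and $\|\theta_m\|^2\le\epsilon/\lambda$ yield
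\[
2^n<1+2nK/\lambda\le n\,(1+2K/\lambda).
\]
Our choice of $M$ ensures $n\ge4$, so $n\le2^{n/2}$. It also ensures $1+2K/\lambda\le2^{n/2}$. This is a contradiction.
\end{proof}

\section{Proof of Decomposition}

\begin{proof}[Proof of Lemma~\ref{lem:decomp}]
Clipping to $[0,\xi]$ does not increase the distance to $Y$, and $|b-V_g^k|\le3H$. Hence
\[
(Y_{k+1}-Y)^2\le(Y_k-Y)^2-2\eta(Y-Y_k)(b-V_g^k)+9\eta^2H^2 .
\]
Summing over $k$ gives $\sum_k(Y-Y_k)(b-V_g^k)\le\xi^2/(2\eta)+9\eta H^2K/2=5\xi H\sqrt K$. Since $b\le V_g^{\pi^\star}$,
\[
Y(b-V_g^{\pi^k})\le(Y-Y_k)(b-V_g^k)+Y_k(V_g^{\pi^\star}-V_g^k)+Y(V_g^k-V_g^{\pi^k}).
\]
Add $V_r^{\pi^\star}-V_r^{\pi^k}$ to both sides and sum over $k$.
\end{proof}

\section{Bounding Pseudo Regret}

\begin{proof}[Proof of Lemma~\ref{lem:lift}]
We construct $u_h$ for $h=H,\dots,1$, maintaining also that $\bar V_{j,h}\in\cV_h$. This membership holds at $H+1$.

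\emph{Construction.} Since $j_h+\bar V_{j,h+1}\in\cF_h$, Lemma~\ref{lem:rep} provides vectors $x_r,x_g$ such that
\[
\delta_j:=\ip{\hat\phi_h}{x_j}-\cT_{j,h}\bar V_{j,h+1}\qquad\text{satisfies}\qquad
\|\delta_j\|^2_{\rho_h+\rho_h'}+\lambda\|x_j\|^2\le\zeta .
\]
Define $u_h(s)=\min\{1,H^{-1}\max_{a,j}|\delta_j(s,a)|\}$. By \eqref{eq:linear}, this has the form \eqref{eq:lift} with $\phi'=\phi_h^\star$, so $\bar V_{j,h}\in\cV_h$. Part (i) follows from \eqref{eq:measure}.

\emph{The bonus covers $x_j-w_{j,h}$.} Let $f=j_h+V_{j,h+1}$ be the target that the algorithm uses. Then
\[
\ip{\hat\phi_h}{x_j}-f^\star=\delta_j+P_h(\bar V_{j,h+1}-V_{j,h+1}).
\]
The last term vanishes if $h=H$. Otherwise $0\le\bar V_{j,h+1}-V_{j,h+1}\le3Hu_{h+1}$, so its squared $\rho_h$-norm is at most $18A\zeta$, by \eqref{eq:measure} and part (i) at step $h+1$. Hence $R_{\rho_h}(\hat\phi_h,x_j,f)\le2\zeta+36A\zeta$.

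The quadratic $\cL_{\cD_h}(\hat\phi_h,\cdot,f)$ has minimizer $w_{j,h}$ and Hessian $2\Sigma_h$. Applying \eqref{eq:conc} at $x_j$ and at $w_{j,h}$,
\[
\|x_j-w_{j,h}\|^2_{\Sigma_h}=\cL_{\cD_h}(\hat\phi_h,x_j,f)-\cL_{\cD_h}(\hat\phi_h,w_{j,h},f)
\le\tfrac32(2\zeta+36A\zeta)+2\epsilon\le\beta^2 .
\]
By Cauchy--Schwarz, $|\ip{\hat\phi_h}{w_{j,h}-x_j}|\le\hat b_h$ at every $(s,a)$. Therefore
\[
\delta_j\ \le\ \ip{\hat\phi_h}{w_{j,h}}+\hat b_h-\cT_{j,h}\bar V_{j,h+1}\ \le\ \delta_j+2\hat b_h .
\]
If $u_h(s)<1$, then $|\delta_j(s,a)|\le Hu_h(s)$, which gives (ii) for the unclipped estimate. Since $\cT_{j,h}\bar V_{j,h+1}$ lies in $[0,c_h]$, clipping only moves the difference toward zero. This preserves (ii).
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:pseudo}]
Fix a round, and put $Y=Y_k$ and $\sigma=(\log A)/\alpha$. A superscript $Y$ denotes the composite of the two objectives; for example, $V_h^Y=V_{r,h}+YV_{g,h}$. The softmax distribution has entropy at most $\log A$, so
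\begin{equation}\label{eq:soft}
\max_aQ_h^Y(s,a)\le\frac1\alpha\log\sum_ae^{\alpha Q_h^Y(s,a)}
=V_h^Y(s)+\frac{\mathrm{Ent}(\pi_h^k(\cdot\mid s))}{\alpha}\le V_h^Y(s)+\sigma .
\end{equation}
We show by backward induction that, at every state,
\[
Z_h:=V_h^{\pi^\star,Y}-(H+1-h)\sigma\ \le\ \bar V_h^Y .
\]
Both sides vanish at $H+1$. Fix $h\le H$ and $s$, and let $u=u_h(s)$. If $u<1$, the induction hypothesis, Lemma~\ref{lem:lift}(ii) and \eqref{eq:soft} give
\[
Z_h(s)\le\max_a\big(\cT_{r,h}\bar V_{r,h+1}+Y\cT_{g,h}\bar V_{g,h+1}\big)(s,a)-\sigma\le V_h^Y(s)+(1+Y)Hu .
\]
For any $u$, the bound $c_h\ge2H$ gives $Z_h(s)\le(1+Y)(c_h-H)$. Average these two inequalities with weights $1-u$ and $u$:
\[
Z_h(s)\le\bar V_h^Y(s)-(1+Y)Hu^2\le\bar V_h^Y(s).
\]
This completes the induction. Since $\bar V_{j,1}-V_{j,1}\le3Hu_1\le\psi_1$, round $k$ contributes at most $(1+\xi)\psi_1^k(s_1)+H\sigma$ to the pseudo regret. Finally, $KH\sigma=2H(1+\xi+H)$.
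\end{proof}

\section{Bounding Estimation Error}

\begin{proof}[Proof of Lemma~\ref{lem:est}]
\emph{Telescoping.} Fix $k$, $h$ and $s$, and let $T=\E_{a\sim\pi_h^k(\cdot\mid s)}(\cT_{j,h}\bar V_{j,h+1})(s,a)\ge0$. With $u=u_h(s)$, Lemma~\ref{lem:lift}(ii) gives
\[
\bar V_{j,h}(s)-T=(1-u)(V_{j,h}(s)-T)+u(c_h-T)\le4Hu+2\max_a\hat b_h(s,a).
\]
The left side is also at most $3H$, so it is at most $\psi_h^k(s)$. Take expectations under $\pi^k$ and sum over $h$:
\[
V_j^k-V_j^{\pi^k}\le\bar V_{j,1}(s_1)-V_j^{\pi^k}\le\sum_h\E_{\pi^k}\psi_h^k(s_h).
\]

\emph{The width is small on the data.} Each column $y$ of the symmetric matrix $\Gamma_h$ satisfies $\cL_{\cD_h}(\hat\phi_h,y,0)=\|y\|^2_{\Sigma_h}=\beta^2$. Inequality \eqref{eq:conc} with $f=0$ gives $\|\ip{\hat\phi_h}{y}\|^2_{\rho_h}\le2\beta^2+2\epsilon\le4\beta^2$. Summing over the columns gives $\|\hat b_h\|^2_{\rho_h}\le4d\beta^2$. By Lemma~\ref{lem:lift}(i) and \eqref{eq:measure},
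\[
\|\psi_h^k\|^2_{\rho_h^k}\le32\cdot2A\zeta+8A\cdot4d\beta^2\le33Ad\beta^2 .
\]

\emph{Summing over rounds.} Fix $h$. For all $i,k\in\{1,\dots,K\}$ we can write
\[
\E_{\pi^i}\psi_h^k(s_h)=\ip{z_i}{\theta_k},\qquad \|z_i\|\le1,\quad\|\theta_k\|\le3H\sqrt d .
\]
For $h>1$, take $z_i=\E_{\pi^i}\phi_{h-1}^\star(s_{h-1},a_{h-1})$ and $\theta_k=\int\psi_h^k\,\mu_{h-1}^\star$. For $h=1$, take $z_i=e_1$ and $\theta_k=\psi_1^k(s_1)e_1$. Let $\Lambda_k=\lambda I+\sum_{1\le i<k}z_iz_i^\top$. The state marginal of $\rho_h^k$ is the sum of the laws of $s_h$ under $\pi^0,\dots,\pi^{k-1}$, so Jensen's inequality gives
\[
\|\theta_k\|^2_{\Lambda_k}\le\epsilon+\|\psi_h^k\|^2_{\rho_h^k}\le34Ad\beta^2 .
\]
Since $\lambda\ge\max\{1,\iota\}$ and $x\le2\log(1+x)$ on $[0,1]$, Lemma~\ref{lem:pot} gives $\sum_k\|z_k\|^2_{\Lambda_k^{-1}}\le2d\tau$. By Cauchy--Schwarz,
\[
\sum_k\ip{z_k}{\theta_k}\le\sum_k\|z_k\|_{\Lambda_k^{-1}}\|\theta_k\|_{\Lambda_k}\le9d\beta\sqrt{AK\tau}.
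\]
Sum over $h$. Since $M=O(d\tau)$, we have $\beta=O(Hd^2\sqrt{A\tau\iota})$, and the bound on $\Psi$ follows.
\end{proof}

\section{Bounding the Regret and Violation}\label{app:final}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Each round uses $2H+1$ trajectories. Taking $Y=0$ in \eqref{eq:master} gives the regret bound in \eqref{eq:sqrt}.

Suppose that $W=\Vio(K)>0$. At the start of an episode, draw one of $\pi^1,\dots,\pi^K,\bar\pi$ with probabilities proportional to $1,\dots,1,W/\gamma$, and follow it. This mixture is feasible, because
\[
(Kb-W)+\frac W\gamma(b+\gamma)=\Big(K+\frac W\gamma\Big)b .
\]
Consider the Markov policy that plays the mixture's conditional law of $a_h$ given $s_h$. By induction on $h$ it has the same state--action marginals as the mixture, and hence the same values. Optimality of $\pi^\star$ now gives $\sum_kV_r^{\pi^k}\le(K+W/\gamma)V_r^{\pi^\star}$, so $\Reg(K)\ge-WH/\gamma=-\xi W/2$. Taking $Y=\xi$ in \eqref{eq:master} yields $W\le2B$. This proves \eqref{eq:sqrt}.

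To deduce \eqref{eq:claimed}, put $t=(\iota/K)^{1/4}$. Its right side equals $C\gamma^{-1}H^3A^{3/2}d^2tK$. If $d^2t\ge1$, this is at least the trivial bound $HK$, since $\gamma\le H$. Otherwise $d\le t^{-1/2}$ and $t\le1$, so
\[
d^3\tau\sqrt{K\iota}=d^2tK\cdot dt\log(2+t^{-4})\le d^2tK\cdot\sqrt t\,\log(2+t^{-4})=O(d^2tK).
\]
Substituting this in \eqref{eq:sqrt} and using $\gamma\le H$ again proves \eqref{eq:claimed}.
\end{proof}

\section{Auxiliary Lemma}\label{app:aux}

\begin{lemma}[Elliptical potential; cf.\ \cite{abbasi}]\label{lem:pot}
Let $\kappa>0$, let $z_1,\dots,z_n\in\R^d$, and put $\Lambda_i=\kappa I+\sum_{l<i}z_lz_l^\top$. Then
\[
\prod_{i=1}^n\big(1+\|z_i\|^2_{\Lambda_i^{-1}}\big)\le\Big(1+\frac{\sum_i\|z_i\|^2}{d\kappa}\Big)^d .
\]
\end{lemma}

\begin{proof}
The $i$th factor equals $\det\Lambda_{i+1}/\det\Lambda_i$, and $\det\Lambda_{n+1}\le(\tr\Lambda_{n+1}/d)^d$.
\end{proof}

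\end{document}
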